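# A Separation Theorem for Over-the-Air Statistical Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that every estimation scheme over a Gaussian multiple-access channel (MAC) separates into a small analog part and a small digital part. With $n$ senders and $s$ channel uses at fixed power, the law of the channel output can be reproduced from $O(s\log n)$ uncoded averages, sent with total energy $\mathrm{poly}(s\log n)$, together with the samples of $\mathrm{poly}(s\log n)$ senders. The encoders and the sample alphabet are arbitrary. The reduction needs no feedback if the model has bounded likelihood ratios, and it holds for every model after a short pilot phase. We deduce that in Gaussian location models of any dimension, every scheme is locally no more informative than linear compressed sensing with $8s$ measurements. For large $n$, this determines the minimax risk of the sparse Gaussian model up to constants. We also show that a smooth functional can be estimated at a polynomial rate with a fixed number of channel uses only if it is a function of finitely many means.**

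## I. Introduction

Suppose that $n$ devices each hold a sample from an unknown distribution, and that a server wants to learn about this distribution through a shared wireless channel. With a single transmitter, Shannon's separation theorem would let us replace the channel by a bit pipe. With many transmitters, this replacement can be very costly.

Gastpar [3] demonstrated the cost for Gaussian sensor networks. Lee, Barnes and Özgür [2] did so for minimax estimation: uncoded transmission lets the channel average the samples and has risk of order $1/n$, whereas digital schemes cannot beat $1/\log n$. Lee, Barnes, Zhan and Özgür [1] then turned to sparse models with fewer channel uses than parameters, using compressed sensing.

The two schemes in [1] use the channel in different ways. The Gaussian scheme computes a few noisy averages over many senders. The Bernoulli scheme recovers the exact aggregate of the samples, and its bandwidth grows with the number of senders, as in a digital system. Many other schemes are possible. Senders may use lattice or algebraic codes [4], [5], transmit in rare bursts, or place data in the low-order digits of the sum, far below the sampling noise.

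This raises a basic question. Can such schemes provide a kind of statistical information that neither averaging nor digital transmission provides? A related question, posed in the conclusion of [2], is whether problems other than mean estimation enjoy the same large gains.

We answer the first question in the negative. Any scheme can be simulated by a few very weak uncoded transmissions and digital reports from a few senders. Both numbers depend on $n$ only through $\log n$, and neither depends on the dimension of the parameter or of the samples. Since the whole output law is simulated, the result applies to every inference task with bounded loss. It also answers the second question for smooth functionals.

The closest earlier result is the lifting theorem of Gribelyuk *et al.* [6]. It replaces an integer linear sketch of a wide discrete Gaussian vector by a real sketch with four times as many rows. Our use of short integer relations, and the pigeonhole count of them, follows that idea. Related reductions to linear sketches appear in [7], [8]. In our setting the encoders are arbitrary and no Gaussian or lattice structure is given. The main new step builds that structure from the scheme itself, and the senders that do not fit it form the digital part. This step uses two standard tools: an entropy bound on shifts of a random walk (see [13]) and dissociated sets (see [14]).

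Local privacy and per-sender bit constraints have been related to statistical queries [9], [10], but those reductions spend queries on every sender. Abbe *et al.* [11] show that, over polynomially many rounds, minibatch sums act as statistical queries at coarse precision and as full sample access at fine precision. Razavikia [12] proves rigidity of continuous encoders for exact over-the-air computation of functions of two moments.

Section II sets up the problem and Section III introduces separated schemes. Section IV contains the main results, and Section V applies them. Section VI compares them with earlier bounds. All remaining proofs are in Section VII.

## II. Problem formulation

Sender $i=1,\dots,n$ holds $V_i=(U_i,\omega_i)$. The samples $U_i$ are i.i.d. with unknown law $p$, and $\omega_i$ is independent private randomness. A *scheme* $f=(f_1,\dots,f_n)$ consists of measurable encoders. Sender $i$ transmits $X_i=f_i(V_i)\in\mathbb R^s$, and the receiver observes
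$$Y=X_1+\dots+X_n+Z,\qquad Z\sim\mathcal N(0,I_s).\tag{1}$$
We have normalized the noise variance to one. The power constraint is
$$\mathbb E_p\|X_i\|^2\le sP,\qquad i=1,\dots,n,\tag{2}$$
for each $p$ in the model. We write $Q_p$ for the law of $Y$ and TV for total variation distance. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes an absolute constant that may change between appearances.

Two models from [1] serve as examples. The **sparse Gaussian location model** has $p_\theta=\mathcal N(\theta,\sigma^2I_d)$ with $\theta$ in
$$\Theta_{\rm SG}=\{\theta\in[-B,B]^d:\|\theta\|_0\le k\}.$$
The **sparse product Bernoulli model** has $p_\theta=\prod_j\mathrm{Bernoulli}(\theta_j)$ with $\theta$ in
$$\Theta_{\rm SB}=\{\theta\in[0,1]^d:\|\theta\|_1\le k\}.$$

## III. Separated schemes: preliminaries

**Definition 1.** In a *separated scheme* with $r$ analog channel uses, sender $i$ has a reporting set $E_i$ and a map $\varphi_i$ into $\mathbb R^r$ that vanishes on $E_i$. The receiver obtains
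$$D=\{(i,V_i):V_i\in E_i\},\qquad A=\sum_i\varphi_i(V_i)+Z',$$
where $Z'\sim\mathcal N(0,I_r)$. The *amplitude*, *energy* and *load* of the scheme under $p$ are
$$\eta=\sup_{i,v}\|\varphi_i(v)\|,\qquad \mathcal E=\sum_i\mathbb E_p\|\varphi_i(V_i)\|^2,\qquad m=\mathbb E_p|D|.$$
The scheme comes with a randomized decoder $\hat Y(A,D)$ that does not know $p$. It *$\varepsilon$-simulates $f$ under $p$* if the law of $\hat Y$ is within TV distance $\varepsilon$ of $Q_p$.

The mean of $A$ is
$$\mu(p)=\int\Phi\,dp,\qquad \Phi(u)=\sum_i\mathbb E\,\varphi_i(u,\omega_i).$$
When the amplitude is small, no code can be hidden in $A$. The next result shows that $A$ is then essentially a Gaussian measurement.

**Proposition 1.** *Let a separated scheme have amplitude at most $\eta$, and energy at most $\mathcal E$ and load at most $m$ under both $p$ and $p'$.*

*(i) Replacing $A$ by a Gaussian vector with the same conditional mean and covariance given $D$ changes the law of $(A,D)$ by at most $C\eta\mathcal E$ in TV.*

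*(ii) If $e^{-\kappa}p\le p'\le e^\kappa p$ with $\kappa\le1$, the TV distance between the laws of $(A,D)$ under $p$ and $p'$ is at most*
$$\|\mu(p)-\mu(p')\|+C\eta\mathcal E+C\kappa\big(\sqrt m+\eta m+\sqrt r\big).$$

## IV. The separation theorem

### A. Simulation scheme

Fix $\varepsilon\in(0,1)$, $K\ge1$ and $M\ge2$, and put
$$R=\sqrt{1+nsP},\quad \Delta=\frac{\varepsilon}{\sqrt{ns}},\quad q=1+\frac{2R}{\Delta},\quad H=s\log q,\quad L=\frac{10KH}{\varepsilon}.\tag{3}$$
Note that $H\ge1$. For fixed $P,K,\varepsilon$ and $s\le n$, both $H$ and $L$ are of order $s\log n$, the order of the sum capacity of (1).

Each sender first rounds the entries of $X_i$, randomly and without bias, to $\Delta\mathbb Z$. Given the unrounded inputs, the total rounding error has mean square at most $\varepsilon^2/4$. So $Q_p$ changes by at most $\varepsilon/4$ for every $p$, and (2) gives
$$\sum_i\mathbb E_p\|X_i\|^2\le R^2.\tag{4}$$
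In this subsection and in Section VII-A, $f_i$, $X_i$ and $Y$ refer to the rounded scheme.

A *frame* consists of centers $c_1,\dots,c_n\in\Delta\mathbb Z^s$, generators $x_1,\dots,x_J\in\Delta\mathbb Z^s$ and weights $w_1,\dots,w_J>0$. We require $x_j\notin S_{j-1}$, where $S_0=\{0\}$ and
$$S_j=\Big\{\sum_{l\le j}a_lx_l:\ a_l\in\{-1,0,1\}\Big\}.$$
Define
$$t_p(x)=\mathrm{TV}(Y+x,Y),\qquad \nu_p(\cdot)=\sum_i\Pr\nolimits_p\{X_i-c_i\in\cdot\}.$$
For a parameter $\Lambda\ge1$, set
$$\delta=\frac1{4L\sqrt\Lambda},\qquad w_*=\Big(\frac{ML}{\delta}\Big)^2=16M^2L^4\Lambda.$$
The frame is *$\Lambda$-good for $p$* if, for all $j\le J$, we have $w_j\ge w_*$ and
$$t_p(x_j)^2+\frac{\|x_j\|^2}{R^2}\le\frac{\Lambda}{w_j},\qquad \nu_p(S_{j-1}^c)\le\Lambda w_j,\tag{5}$$
and if in addition $\nu_p(S_J^c)\le\Lambda w_*$.

The two conditions in (5) are matched. Only about $w_j$ senders need the generator $x_j$, so its total coefficient can be sent at low energy with an error somewhat below $\sqrt{w_j}$. Shifting $Y$ by that many copies of $x_j$ barely changes its law.

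Given a frame, we construct a separated scheme as follows.

1) *Coordinates.* For $x\in S_J$, take the least $j$ with $x\in S_j$. Fix a representation $x=\sum_la_l(x)x_l$ with coefficients in $\{-1,0,1\}$ and $a_l(x)=0$ for $l>j$. Let
$$\psi(x)=\big(a_j(x)/\sqrt{w_j}\big)_{j\le J},\qquad \Gamma=\prod_{j\le J}w_j^{-1/2}\mathbb Z.$$
The homomorphism $g(v)=\sum_j\sqrt{w_j}\,v_jx_j$ maps $\Gamma$ into $\Delta\mathbb Z^s$, and $g(\psi(x))=x$.

2) *Relations.* Call $v\in\Gamma$ a *short relation* if $g(v)=0$ and $\|v\|_1\le\delta$. Let $W$ be the real span of the short relations, and choose a basis of $W$ among them. Let $\Pi$ be the orthogonal projection onto $W^\perp$, which we identify with $\mathbb R^r$.

3) *Transmission.* Sender $i$ reports if $X_i-c_i\notin S_J$. Otherwise it transmits $\varphi_i=\delta^{-1}\Pi\psi(X_i-c_i)$.

4) *Decoding.* Draw $\xi$ uniformly from the parallelepiped spanned by the chosen basis of $W$, and draw a fresh $Z\sim\mathcal N(0,I_s)$. Let $\lfloor\cdot\rceil$ denote coordinatewise rounding to $\Gamma$, with ties rounded up. Output
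$$\hat Y=\sum_ic_i+\sum_{i\text{ reports}}(X_i-c_i)+g\big(\lfloor\delta A+\xi\rceil\big)+Z.\tag{6}$$

**Proposition 2.** *If the frame is $\Lambda$-good for $p$, this scheme $\varepsilon$-simulates the original scheme under $p$. It satisfies*
$$r\le\frac{s\log q}{\log M},\qquad \eta\le\frac1M,\tag{7}$$
*and it has $\mathcal E\le16\Lambda^2L^3$ and $m\le16M^2\Lambda^2L^4$.*

### B. Main results

Good frames always exist. Under bounded likelihood ratios, a single frame serves the whole model.

**Theorem 1.** *Let $f$ satisfy (2) under some law $p_0$. There is a separated scheme satisfying (7) that $\varepsilon$-simulates $f$ under every $p$ with $p_0/K\le p\le Kp_0$. Under each such $p$,*
$$\mathcal E\le16L^5,\qquad m\le16M^2L^6.$$

For a general model, the receiver learns a frame in a *pilot phase*. Additional senders with fresh samples are visited in turn. Each either stays silent or reports digitally, and the receiver broadcasts after each report.

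**Theorem 2.** *Take $K=1$ in (3). For every scheme $f$ there is a pilot phase that visits at most $1+n/M^2$ additional senders, receives at most $L+1$ reports, and then announces a separated scheme. For every law $p$ under which $f$ satisfies (2), the following holds with probability at least $1-\varepsilon$. The announced scheme satisfies (7), $\varepsilon$-simulates $f$ under $p$, and has*
$$\mathcal E\le CL^9,\qquad m\le CM^2L^{10}.$$

The parameter $M$ trades analog for digital resources. With $M=2$ there are $O(s\log n)$ analog channel uses and $\mathrm{poly}(s\log n)$ reports. With $M=n^b$ there are only $O(s/b)$ analog channel uses. Theorem 2 also applies round by round to interactive protocols, such as minibatch SGD, provided each round uses fresh samples and obeys (2) given the past.

The first consequence is that transmit energy of order $nsP$ can be exchanged for a small amount of bandwidth.

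**Corollary 1.** *In the setting of Theorem 1, $Q_p$ can be reproduced within $4\varepsilon$ over the Gaussian MAC, without feedback, using $\mathrm{poly}(L)$ channel uses. The expected energy, summed over all senders, is $\mathrm{poly}(L)$.*

The second is a general tool for lower bounds. It says that a scheme distinguishes nearby distributions only through $r$ expectations.

**Corollary 2.** *In the setting of Theorem 1, there is a function $\Phi$ from the sample space to $\mathbb R^r$, with $r\le s\log q/\log M$ and $\|\Phi\|\le n$, that has the following property. If $p$ and $p'$ lie between $p_0/K$ and $Kp_0$, and $e^{-\kappa}p\le p'\le e^\kappa p$ with $\kappa\le1$, then*
$$\mathrm{TV}(Q_p,Q_{p'})\le\Big\|\int\Phi\,d(p-p')\Big\|+2\varepsilon+CL^6\Big(\frac1M+\kappa M\Big).\tag{8}$$

*Proof.* Combine Theorem 1 with Proposition 1(ii), using $r\le L$. □

## V. Consequences for estimation

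### A. Gaussian location model

Write $Q_\theta$ for the output law under $\mathcal N(\theta,\sigma^2I_d)$, and let $c=1/200$.

**Theorem 3.** *Let $s\le n^c$ and $1\le P\le n$, and let $d$ be arbitrary. If $f$ satisfies (2) at $\theta_0$, there is an orthogonal projection $\Pi$ on $\mathbb R^d$ of rank at most $8s$ such that*
$$\mathrm{TV}(Q_{\theta_0+h},Q_{\theta_0+\Pi h})\le Cn^{-c}\quad\text{whenever }\|h\|\le\sigma n^{-1/3}.\tag{9}$$
*On this ball, the output of $f$ can be simulated within $Cn^{-c}$ from a scheme that transmits a fixed linear function of $U_i-\theta_0$, with power $P$ and at most $8s$ channel uses.*

Local testing and Fano bounds for linear measurements therefore transfer to all over-the-air schemes, whatever structure is imposed on $\theta$. For sparsity, the linear bound is that of Candès and Davenport [17], and we obtain the following.

**Theorem 4.** *Let $d\ge256k$, $Ck\log(d/k)\le s\le d$, $n\ge C\max\{d^3,s^{1/c}\}$, $1\le P\le n$ and $\sigma\le B\le\sigma\sqrt n$. Then, up to absolute constants,*
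$$\inf_{f,\hat\theta}\ \sup_{\theta\in\Theta_{\rm SG}}\mathbb E_\theta\|\hat\theta-\theta\|^2\ \asymp\ \frac{\sigma^2k\log(d/k)}{n}\cdot\frac ds .$$

### B. Product Bernoulli model

Sparse observations behave differently. The next bound is elementary and does not need the separation theorem.

**Proposition 3.** *Let $\ell$ be an integer with $k\le\ell\le d/256$ and $\ell\log(d/\ell)\ge4s\log(1+n^2P)$. Every scheme has worst-case risk at least $k^2/(32\ell)$ over $\Theta_{\rm SB}$.*

### C. General functionals

Fix $p_0$ and $K>1$. Let $\mathcal P$ consist of all laws whose density with respect to $p_0$ takes values in a compact subset of $(1/K,K)$. Let $T:\mathcal P\to\mathbb R^d$ be smooth in the following sense. For bounded $h$ with $\int h\,dp_0=0$,
$$T(p+hp_0)=T(p)+\int\dot T_p\,h\,dp_0+o(\|h\|_\infty),$$
where the influence functions $\dot T_p$ have $p_0$-mean zero and are uniformly bounded in $L^2(p_0)$. The *rank* $N\le\infty$ of $T$ is the dimension of the span of the coordinates of all the $\dot T_p$. Let $\mathcal R_n$ be the minimax squared error for estimating $T$ on $\mathcal P$ over the channel (1).

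**Theorem 5.** *Fix $s$ and $P>0$, and allow the scheme to depend on $n$.*

*(i) If $N<\infty$, then $T(p)$ is a function of $N$ expectations under $p$. If $N\le s$, then $\mathcal R_n=O(1/n)$.*

*(ii) If $\liminf_n n^\gamma\mathcal R_n<\infty$ for some $\gamma>0$, then $N\le2s/\gamma$.*

So a polynomial rate at some fixed bandwidth is possible exactly when $T$ has finite rank. For example, if $p_0$ is nonatomic, then $\int(dp/dp_0)^2dp_0$ has infinite rank. Its risk decays more slowly than every power of $n$, although it is a single real number.

As another example, take least squares regression of $y$ on $x\in\mathbb R^d$, where $p_0$ has a compactly supported Lebesgue density. The influence functions span the centered versions of all $x_jy$ and $x_jx_l$, so $N=d(d+3)/2$. Estimating the $d$ coefficients at rate $1/n$ thus takes $\Theta(d^2)$ channel uses.

## VI. Comparison to earlier bounds

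Table I compares our bounds with those of [1] at the bandwidth used there.

TABLE I. RISK WITH $s\propto k\log(d/k)$ AND FIXED $P$, $B$, $\sigma$

| model | analog, as tabulated in [1] | digital lower bound [1] | all schemes (this paper) |
|---|---|---|---|
| sparse Gaussian, large $n$ | $O\big(d\log(d/k)/n\big)$ | $\Omega(d/\log n)$ | $\Theta(d/n)$ |
| sparse Bernoulli, large $d/k$ | $O(k/n)$ | $\Omega(k/\log n)$ | $\Omega(k/\log n)$ |

In the Gaussian model, the factor $d$ in the risk of [1] is unavoidable for all encoders, and the factor $\log(d/k)$ can be removed. One can also obtain a converse by quantizing each input to $O(s\log n)$ bits and applying digital bounds [15], [16]. That route loses logarithmic factors.

For the Bernoulli model, suppose $\log n\le(d/k)^{1/3}$ and take $\ell$ of order $k\log n$ in Proposition 3. This gives the last entry of the table. Hence the entry $O(k/n)$ in Table II of [1] cannot hold at the bandwidth listed there. Theorem 3 of [1] is unaffected, since it assumes $s\ge Cnk\log(d/(nk))$.

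The tradeoff (7) has the right order. To see this, take $s=1$ and a product Bernoulli model with fixed $d$ and $\theta\in[1/4,3/4]^d$. Let $v$ be the integer part of a small multiple of $n^{1/(2d+1)}$. Each sender is active with probability $v/n$, and if so it transmits $\sum_{j=1}^d(4v)^jU_{ij}$. This obeys (2). With probability tending to one, the digits of $Y$ in base $4v$ reveal all $d$ counts, which estimate $\theta$ with error of order $v^{-1/2}$.

Now let $M=n^b$ with $b<a<1/(4d+2)$. Consider a separated scheme with $r<d$ and with the amplitude, energy and load of Theorem 1. By the Borsuk–Ulam theorem, two antipodal parameters on a sphere of radius $n^{-a}$ have the same $\mu$. By Proposition 1 the separated scheme cannot distinguish them, whereas $Y$ can. For small $b$, the $O(1/b)$ analog channel uses in (7) are therefore necessary.

Corollary 1 fails for general models without feedback. For $\mathrm{Bernoulli}(\theta)$ with $\theta\in\{0,1/n,1/2\}$, uncoded transmission keeps $\mathrm{TV}(Q_0,Q_{1/n})$ bounded away from zero. If the total energy at $\theta=1/2$ is $\mathcal E$, coupling the samples bounds this distance by $C\sqrt{\mathcal E/n}$ at any bandwidth.

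Our results have some limits. They reproduce the law of $Y$ and not its value on the given samples. They are informative when $n$ exceeds a fixed power of $L$, and we have not optimized that power. They do not address computational cost, or feedback protocols that reuse the same samples.

## VII. Proofs

### A. The separation theorem

*Proof of Proposition 2.* Since $w_j\ge w_*\ge\Lambda$, (5) gives $\|x_j\|\le R$. By Lemma 2, $J\le9H\le\varepsilon L$. The function $t_p$ is even and subadditive, so (5) also gives
$$t_p(g(v))\le\sqrt\Lambda\,\|v\|_1,\qquad \|g(v)\|\le R\sqrt\Lambda\,\|v\|_1\qquad(v\in\Gamma).\tag{10}$$

*Resources.* The load is $\nu_p(S_J^c)\le\Lambda w_*=16M^2\Lambda^2L^4$. The amplitude is at most $\delta^{-1}\sqrt{J/w_*}\le1/M$. By construction, $a_j(x)\ne0$ implies $x\notin S_{j-1}$. Therefore
$$\mathcal E\le\delta^{-2}\sum_j\frac{\nu_p(S_{j-1}^c)}{w_j}\le\frac{J\Lambda}{\delta^2}\le16\Lambda^2L^3.$$

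*Channel uses.* Choose $r$ coordinate vectors of $\mathbb R^J$ whose span meets $W$ only at $0$. Consider the points of $\Gamma$ in this span with all entries in $[0,\delta/L]$. There are at least $M^r$ of them, because $\delta\sqrt{w_j}/L\ge M$.

The difference of two such points has $\ell_1$ norm at most $\delta$. If their images under $g$ agreed, the difference would be a short relation and would lie in $W$, so it would be zero. Thus $g$ is injective on these points. By (10), their images are points of $\Delta\mathbb Z^s$ of norm at most $R$. Hence $M^r\le q^s$.

*Accuracy.* Let $\Psi\in\Gamma$ be the sum of $\psi(X_i-c_i)$ over the senders that do not report. Then
$$\sum_iX_i=\sum_ic_i+\sum_{i\text{ reports}}(X_i-c_i)+g(\Psi),\tag{11}$$
$$\delta A+\xi=\Psi+\delta Z'+\big(\xi-(\Psi-\Pi\Psi)\big).$$
Let $\Gamma_0\subseteq\Gamma$ be the lattice generated by the chosen basis of $W$. Rounding commutes with translation by $\Gamma$, and $g$ vanishes on $\Gamma_0$. So $\bar g(y)=g(\lfloor y\rceil)$ is $\Gamma_0$-periodic.

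Condition on all the $V_i$ and on $Z'$. Since $\Psi-\Pi\Psi\in W$, the vector $\xi-(\Psi-\Pi\Psi)$ is uniform on $W/\Gamma_0$, as is $\xi$. Thus $\bar g(\delta A+\xi)$ has the same conditional law as
$$\bar g(\Psi+\delta Z'+\xi)=g(\Psi)+\bar g(\delta Z'+\xi).$$
By (6) and (11), $\hat Y$ is distributed as $Y$ plus the independent shift $\bar g(\delta Z'+\xi)$.

As a vector in $\mathbb R^J$, $Z'$ has coordinates of variance at most one. Also $\|\xi\|_1\le J\delta$, and rounding moves each coordinate by at most $w_*^{-1/2}\le\delta$. By (10),
$$\mathrm{TV}(\hat Y,Y)\le\mathbb E\,t_p\big(\bar g(\delta Z'+\xi)\big)\le3J\delta\sqrt\Lambda=\frac{3J}{4L}\le\frac{3\varepsilon}4.$$
The initial rounding of the inputs contributes the remaining $\varepsilon/4$. □

*Proof of Theorem 1.* Let the random set $\mathcal A$ contain each sender independently with probability $1/K$. With $t_{\mathcal A}$ as in Lemma 1, computed under $p_0$, put $\bar t(x)=\mathbb E\,t_{\mathcal A}(x)$.

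Any $p\ge p_0/K$ is a mixture that gives weight $1/K$ to $p_0$. Given the set of senders that draw from this component, $Y$ is $Y_{\mathcal A}$ plus an independent vector. Hence $t_p\le\bar t$ for all such $p$. Moreover, for each $i$,
$$\bar t(x)^2\le\mathbb E\,t_{\mathcal A\setminus i}(x)^2=K\,\mathbb E\big[\mathbf 1\{i\in\mathcal A\}\,t_{\mathcal A\setminus i}(x)^2\big].$$
Define $\lambda(x)=\bar t(x)^2+\|x\|^2/R^2$, and let $X_i'$ be an independent copy of $X_i$. Lemma 1 and (4) give
$$\sum_i\mathbb E_{p_0}\lambda(X_i-X_i')\le2KH+2\le L.$$
For each $i$, let $c_i$ be a value of $X_i'$ that does no worse than the average. Then $\int\lambda\,d\nu_{p_0}\le L$.

Set $\Lambda=L$ and choose generators greedily. At step $j$, put $w_j=\nu_{p_0}(S_{j-1}^c)$. If $w_j<w_*$, stop with $J=j-1$. Otherwise, averaging over $S_{j-1}^c$ yields $x_j\notin S_{j-1}$ with $\lambda(x_j)\le L/w_j$. Each such $x_j$ has norm at most $R$, so the process stops by Lemma 2.

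For every $p$ in the stated class, $t_p\le\bar t$ and $\nu_p\le K\nu_{p_0}\le L\nu_{p_0}$. The frame is therefore $L$-good for all of them, and Proposition 2 applies. □

*Proof of Theorem 2.* Set $\Lambda=36L^3$. The first additional sender reports its sample $U_0$. The receiver draws fresh randomness $\omega_i'$ and broadcasts the centers $c_i=f_i(U_0,\omega_i')$.

Stage $j=1,2,\dots$ then runs as follows. Each visited sender, holding a fresh $V$, picks a uniform index $i$ and forms $f_i(V)-c_i$. It reports if this vector lies outside $S_{j-1}$. If the first report comes at the $\tau_j$th visit of the stage, the receiver broadcasts the reported vector as $x_j$ and sets $w_j=n/\tau_j$. If $\lfloor n/w_*\rfloor$ visits pass in silence, the phase ends with $J=j-1$, and the receiver announces the scheme of Section IV-A.

We allow at most $\lfloor9H\rfloor+1\le\varepsilon L$ stages, and announce an arbitrary scheme if they all produce reports. This gives the stated bounds on visits and reports.

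Let $\lambda(x)=t_p(x)^2+\|x\|^2/R^2$. Each $c_i$ is distributed as an independent copy of $X_i$. By Lemma 1 and (4), $\mathbb E\int\lambda\,d\nu_p\le4H$. So $\int\lambda\,d\nu_p\le L$ except with probability at most $\varepsilon/2$. Fix centers for which this holds.

Condition on the earlier stages, and let $v_j=\nu_p(S_{j-1}^c)$. If $v_j=0$, the phase ends and $\nu_p(S_J^c)=0$. Otherwise, imagine that the stage continues until a report occurs. Then $\tau_j$ is geometric with mean $n/v_j$, and $x_j$ has law $\nu_p$ restricted to $S_{j-1}^c$ and normalized. With $\beta=1/(6L)$, each of
$$\tau_j\ge\frac{\beta n}{v_j},\qquad \tau_j\le\frac n{\beta v_j},\qquad \lambda(x_j)\le\frac L{\beta v_j}$$
fails with probability at most $\beta$. The first follows from a union bound and the others from Markov's inequality. Over all stages, the failure probability is at most $3\beta\varepsilon L=\varepsilon/2$.

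Suppose that none of them fails. A stage with a report has $w_j\ge w_*$ and $\beta w_j\le v_j\le w_j/\beta$. Hence $\lambda(x_j)\le L/(\beta^2w_j)=\Lambda/w_j$, and (5) holds. In particular $\|x_j\|\le R$, so Lemma 2 forces a silent stage before the limit is exceeded. In that stage $\tau_j>n/w_*$, so $v_j\le w_*/\beta\le\Lambda w_*$. The frame is $\Lambda$-good, and Proposition 2 applies. □

*Proof of Corollary 1.* Take $M=2$, and let $m=64L^6$ bound the load. The decoder (6) uses only $(i,X_i)$ from each report. By (4) and $p\le Kp_0$, all inputs have norm at most $R\sqrt{K/\varepsilon}$ except with probability $\varepsilon$. Senders with larger inputs stay silent, so each report takes $O(L)$ bits.

Each reporting sender picks one of $\lceil m^2/\varepsilon\rceil$ slots at random. Reports are independent, so a collision has probability at most $\varepsilon$. In its slot, the sender transmits a flag and its bits by on-off keying with amplitude $C\sqrt{\log L}$. All $\mathrm{poly}(L)$ symbols are decoded correctly except with probability $1/L\le\varepsilon$. □

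### B. Separated schemes

*Proof of Proposition 1.* (i) Given $D$, the vectors $\varphi_i$ of the nonreporting senders are independent. For any test function $0\le F\le1$, the function $x\mapsto\mathbb EF(x+Z')$ has third derivative at most $C\|u\|^3$ in each direction $u$.

Replace the $\varphi_i$ one at a time by Gaussians with the same conditional mean and covariance, as in Lindeberg's method. Taylor expansion about that mean bounds each change by a multiple of the centered third moments, which are at most $C\eta\,\mathbb E[\|\varphi_i\|^2\mid D]$. Sum over $i$ and average over $D$.

(ii) Let $\pi_i=\Pr_p\{V_i\in E_i\}$ and $e_i=\mathbb E_p[\varphi_i\mid V_i\notin E_i]$, with $e_i=0$ if $\pi_i=1$. Use primes for $p'$. Then
$$|\pi_i-\pi_i'|\le C\kappa\min\{\pi_i,1-\pi_i\},\qquad \|e_i-e_i'\|\le C\kappa\eta.$$
The two laws of sender $i$'s report, with silence counted as a symbol, have $\chi^2$ divergence at most $C\kappa^2\pi_i$. By Pinsker's inequality, the two laws of $D$ are within $C\kappa\sqrt m$.

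By (i), it remains to compare the two conditional Gaussians. The conditional laws of a nonreporting sender have ratio within $e^{\pm2\kappa}$. So the two covariance matrices agree within that factor in the semidefinite order, which costs $C\kappa\sqrt r$. Both matrices dominate $I_r$, so a difference of means costs at most its norm. If $b_i$ indicates that sender $i$ reports, this difference is
$$\sum_i(1-b_i)(e_i-e_i')=\mu(p)-\mu(p')+\sum_i(\pi_i-\pi_i')e_i'+\sum_i(\pi_i-b_i)(e_i-e_i').$$
Under $p$, the last two sums have expected norm at most $C\kappa\eta m$. □

### C. Consequences for estimation

*Proof of Theorem 3.* We may assume that $\sigma=1$, $\theta_0=0$ and $n$ is large. Let $p_0=\mathcal N(0,I_d)$, and let $[\cdot]$ denote clipping to $[-\kappa_0,\kappa_0]$, where $\kappa_0=n^{-1/3}\log n$. For $\|h\|\le n^{-1/3}$, define
$$\tilde p_h(du)=\big(1+[\langle h,u\rangle]\big)\,p_0(du).$$
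By symmetry these are probability measures. They lie between $p_0/2$ and $2p_0$, and any two have ratio within $e^{\pm3\kappa_0}$.

The clipping error has $L^2(p_0)$ norm at most $Cn^{-3}$, by the Gaussian tail bound. Also
$$\mathbb E_{p_0}\Big(\frac{dp_h}{dp_0}-1-\langle h,U\rangle\Big)^2=e^{\|h\|^2}-1-\|h\|^2\le n^{-4/3}.$$
Thus $\chi^2(p_h\|\tilde p_h)\le Cn^{-4/3}$, and the $n$-fold products are within $Cn^{-1/6}$ in TV.

Apply Corollary 2 with $K=2$, $\varepsilon=n^{-c}$ and $M=n^{1/4}$. Here $q\le n^2$, so $r\le8s$ and $L\le40n^{2c}\log n$. Let $\Pi$ project onto the row space of $G=\mathbb E_{p_0}[\Phi(U)U^{\mathsf T}]$. Since $\|\Phi\|\le n$,
$$\int\Phi\,d\tilde p_h=\int\Phi\,dp_0+Gh+O(n^{-2}).$$
Because $G\Pi h=Gh$, (8) bounds the distance between the outputs under $\tilde p_h$ and $\tilde p_{\Pi h}$ by
$$Cn^{-2}+2n^{-c}+Cn^{12c-1/12}\log^7n\le Cn^{-c}.$$
This proves (9).

For the last claim, the case $\Pi=0$ is immediate. Otherwise, let the rows of $O$ be an orthonormal basis of the range of $\Pi$, and transmit $\sqrt{P/2}\,OU_i$. This obeys (2) on the ball. After scaling, the output has law $\mathcal N\big(Oh,\frac1n(1+\frac2{nP})I\big)$, which is within $C\sqrt s/n$ of $\mathcal N(Oh,I/n)$. The latter is the law of a sufficient statistic for $n$ samples from $\mathcal N(\Pi h,I_d)$. The receiver can therefore generate such samples and run $f$ on them. □

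*Proof of Theorem 4.* For the lower bound, let $\theta$ have a uniform support of size $k$, independent uniform signs and equal magnitudes, with
$$\|\theta\|^2=\rho^2=\frac{\sigma^2dk\log(d/k)}{32ns}\le\sigma^2n^{-2/3}.$$
Then $\theta\in\Theta_{\rm SG}$ and $\mathbb E\,\theta\theta^{\mathsf T}=\rho^2I_d/d$. Take $\Pi$ from Theorem 3 with $\theta_0=0$. If $Y'\sim Q_{\Pi\theta}$, then
$$I(\theta;Y')\le\frac{n\,\mathbb E\|\Pi\theta\|^2}{2\sigma^2}\le\frac{4ns\rho^2}{\sigma^2d}=\frac k8\log\frac dk.$$
By Lemma 3 and (9), any estimator based on $Y$ has squared error above $\rho^2/16$ with probability at least $1/2-Cn^{-c}\ge1/4$.

For the upper bound, let $F$ be an $s\times d$ matrix with i.i.d. $\mathcal N(0,1/s)$ entries. With positive probability, $\|Fx\|^2\ge\|x\|^2/2$ for all $2k$-sparse $x$ [18], and $\|F\|_{\rm op}\le3\sqrt{d/s}$. Then $O=(FF^{\mathsf T})^{-1/2}F$ has orthonormal rows, and $\|Ox\|^2\ge s\|x\|^2/(18d)$ for such $x$.

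Transmit $\sqrt{P/(B^2+\sigma^2)}\,OU_i$, which obeys (2) because $k\le s$. After scaling, the receiver sees $O\theta+\zeta$, where $\zeta$ is white Gaussian noise of variance at most $3\sigma^2/n$. The least squares estimate over $k$-sparse vectors satisfies $\|O(\hat\theta-\theta)\|^2\le2\langle\zeta,O(\hat\theta-\theta)\rangle$. So $\|O(\hat\theta-\theta)\|$ is at most twice the largest norm of a projection of $\zeta$ onto the span of $2k$ columns of $O$. A union bound over these $\binom d{2k}$ subspaces gives
$$\mathbb E\|O(\hat\theta-\theta)\|^2\le C\sigma^2k\log(d/k)/n.$$
Multiplying by $18d/s$ completes the proof. □

*Proof of Proposition 3.* Let $\theta$ equal $k/\ell$ on a uniform set of $\ell$ coordinates and zero elsewhere. Then $\theta\in\Theta_{\rm SB}$ and $\|\theta\|^2=k^2/\ell$. Since $\mathbb E\|\sum_iX_i\|^2\le n^2sP$, we have $I(\theta;Y)\le\frac s2\log(1+n^2P)$. Apply Lemma 3. □

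*Proof of Theorem 5.* (i) Let $e=(e_1,\dots,e_N)$ be an orthonormal basis of the span. Integrating the derivative along the segment from $p$ to $p'$ gives
$$\|T(p)-T(p')\|\le\sup_{\tilde p}\|\dot T_{\tilde p}\|_{L^2(p_0)}\,\|\mathbb E_pe-\mathbb E_{p'}e\|.$$
If $N\le s$, transmitting $\sqrt{P/K}\,e(U_i)$ obeys (2) and estimates $\mathbb E_pe$ with mean squared error $O(1/n)$. Output $T(\hat p)$, where $\hat p\in\mathcal P$ minimizes the distance from $\mathbb E_{\hat p}e$ to this estimate, up to $1/n$.

(ii) Suppose that an integer $N'\le N$ exceeds $2s/\gamma$, and choose $s/N'<b<a<\gamma/2$. Pick linearly independent functions $u_1,\dots,u_{N'}$, where $u_j$ is a coordinate of $\dot T_{p_j}$ for some $p_j\in\mathcal P$. Bounded functions are dense in $L^2(p_0)$, so there are bounded mean-zero $h_1,\dots,h_{N'}$ with $\int u_jh_l\,dp_0=\mathbf 1\{j=l\}$. None of these choices depends on $n$.

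Given any scheme, apply Corollary 2 with $\varepsilon=1/10$ and $M=n^b$. Here $\log q=(1+o(1))\log n$ and $L=O(\log n)$, so $r<N'$ for large $n$. Hence some $h=\sum_lz_lh_l$ with $\max_l|z_l|=1$ satisfies $\int\Phi h\,dp_0=0$.

Take $j$ with $|z_j|=1$, and put $p'=p_j+n^{-a}hp_0$, which lies in $\mathcal P$ for large $n$. By (8) with $\kappa=O(n^{-a})$,
$$\mathrm{TV}(Q_{p_j},Q_{p'})\le\tfrac15+o(1).$$
On the other hand, $\|T(p')-T(p_j)\|\ge(1-o(1))n^{-a}$. Both estimates are uniform over schemes. Le Cam's two-point bound gives $\mathcal R_n=\Omega(n^{-2a})$, which contradicts the hypothesis because $2a<\gamma$. □

### D. Auxiliary lemmas

The first lemma says that the output law is nearly invariant under the shift caused by resampling a typical sender.

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent and satisfy (4), and let $X_i'$ be independent copies. For a set $\mathcal A$ of senders, put $Y_{\mathcal A}=\sum_{i\in\mathcal A}X_i+Z$ and $t_{\mathcal A}(x)=\mathrm{TV}(Y_{\mathcal A}+x,Y_{\mathcal A})$. Then $t_{\mathcal A}$ is nonincreasing in $\mathcal A$, and*
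$$\sum_{i\in\mathcal A}\mathbb E\,t_{\mathcal A\setminus i}(X_i-X_i')^2\le2H.$$

*Proof.* Monotonicity is data processing. Let $b_i(x)=\mathrm{TV}(Y_{\mathcal A\setminus i}+x,Y_{\mathcal A})$, so that $t_{\mathcal A\setminus i}(x-x')\le b_i(x)+b_i(x')$. By Pinsker's inequality, the $i$th term is at most $4\,\mathbb E\,b_i(X_i)^2\le2I(X_i;Y_{\mathcal A})$. By independence,
$$\sum_{i\in\mathcal A}I(X_i;Y_{\mathcal A})\le I\big((X_i)_{i\in\mathcal A};Y_{\mathcal A}\big)\le\frac s2\log\Big(1+\frac{R^2}s\Big)\le H.\qquad\square$$

The second bounds the length of a frame.

**Lemma 2.** *If $x_1,\dots,x_J\in\Delta\mathbb Z^s$ satisfy $\|x_j\|\le R$ and $x_j\notin S_{j-1}$, then $J\le9H$.*

*Proof.* Assume $J\ge1$. The $2^J$ subset sums are distinct, since otherwise the largest index $j$ at which two subsets differ would give $x_j\in S_{j-1}$. They lie in $[-JR,JR]^s$, so $2^J\le(Jq)^s$. Put $u=J/s$. Using $s\le q^2/4$ and $u\le2\cdot2^{u/2}$, we get $2^u\le usq\le2^{u/2}q^3$. Hence $u\le6\log_2q\le9\log q$. □

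The last is a standard form of Fano's inequality.

**Lemma 3.** *Let $\theta\in\mathbb R^d$ have a uniform support of size $\ell\le d/256$, with nonzero entries of magnitude $\rho/\sqrt\ell$. If $I(\theta;Y)\le\frac\ell8\log\frac d\ell$, then every estimator has $\|\hat\theta(Y)-\theta\|^2>\rho^2/16$ with probability at least $1/2$.*

*Proof.* Fix a vector $z$, and let $\hat S=\{j:|z_j|>\rho/(2\sqrt\ell)\}$. If $\|z-\theta\|^2\le\rho^2/16$, then $\hat S$ differs from the support in at most $\ell/4$ places. In that case $|\hat S|\le5\ell/4$, and the support contains at least $3\ell/4$ elements of $\hat S$. This has prior probability at most $2^{5\ell/4}(\ell/d)^{3\ell/4}\le(\ell/d)^{\ell/2}$. By Fano's inequality, the probability of success is at most
$$\frac{I(\theta;Y)+\log2}{(\ell/2)\log(d/\ell)}\le\frac12.\qquad\square$$
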